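# SHARP VOLUME BOUNDS FOR THE COMBINATORIAL MODEL OF POWER GRID VULNERABILITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vulnerability analysis by network inhibition replaces the power flow equations with cut conditions. We determine how much volume this can add to the set of feasible injections, for lossless networks with fixed voltages and angular differences of at most $\pi/2$. In every connected network with $n$ buses, the feasible injections fill at least a fraction $((\pi+2)/8)^n$ of the region allowed by the cuts, and the base is best possible. This limits what additional valid constraints can achieve. We then compare the effect of an outage on the two regions. If $k$ lines fail and the network stays connected, the ratio of the feasible volumes after and before the outage is at least $(2/\pi)^k$ times the ratio predicted by the cuts, whatever the size of the network. This constant is also best possible. For identical lines and bounded degree, the true ratio is the square root of the predicted one, up to a constant factor per failed line. The proofs use the log-concavity of the determinant of the power flow Jacobian.

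**Key words.** electric power flow, network vulnerability, network inhibition, feasibility region, spanning trees, log-concave measures

**AMS subject classifications.** 90C35, 90C30, 52A38, 05C50

## 1. Introduction

A power grid can operate only while its generation and consumption lie in the feasibility region of the power flow equations. Each line outage changes this region, and vulnerability analysis looks for small groups of lines that change it severely. The equations are nonlinear, so large studies rely on simpler models, and it is important to know how much is lost by using them.

Pinar, Meza, Donde, and Lesieutre [15] proposed a combinatorial model for lossless networks with fixed voltages. It declares a blackout when the surplus of a set of buses exceeds the capacity of the lines leaving that set, which turns vulnerability analysis into network inhibition. They found the model accurate for severe blackouts in their experiments, and asked whether further constraints on the flow between regions could tighten it. Any valid tightening lies between the true feasibility region and the region defined by the cuts. In this article, we measure the room between the two by volume. The comparison therefore concerns all operating points together, and not the load shed at one of them.

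Our first result is that the true region always fills at least a fraction $\lambda^n$ of the cut region, where $\lambda=(\pi+2)/8\approx0.6427$, and that no larger base is valid. We also show that this fraction is the inverse square root of the number of spanning trees, up to a factor $\pi/\sqrt2$ per independent cycle, for any admittances.

Such global estimates are too coarse to detect the loss of a few lines in a large meshed grid. Our other results address outages of $k$ lines that leave the grid connected. The cut model never understates the resulting shrinkage by more than a factor $(\pi/2)^k$, and this factor is sharp. It can overstate the shrinkage without bound, and we identify the missing term as a ratio of unweighted spanning tree counts. After this correction, the error per failed line depends only on the degrees and on the admittance ratios of adjacent lines.

The closest earlier work is by Bronski and Ferguson [4], who studied the same equations as a model of coupled oscillators. They integrated the Jacobian determinant and used the matrix-tree theorem to bound the volume of the phase-locking region by sums over spanning trees. Our starting point, (4.1), is their idea. Estimates of that kind are accurate to a factor exponential in $n$. What is new here is the optimal base, the dependence on cycles, and the size-independent bounds for outages. Zhang and Tse [18] studied the geometry of injection regions. Johnson and Dey [9] gave conditions under which network flow and linearized power flow admit the same injections. Bienstock and Verma [1] proved NP-hardness for the lossless model with line-dependent limits.

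We also use ideas from the theory of random surfaces. Bounding fluctuations by strict convexity goes back to Brascamp, Lieb, and Lebowitz [3]. Miłoś and Peled [14] proved lower bounds on fluctuations under hard constraints on the two-dimensional torus, and Cohen-Alloro and Peled [5] showed that nearly tight constraints are rare on graphs of bounded degree. Section 6.3 follows their strategy of controlling nearly tight edges, with different proofs, and gives a bound by effective resistance on every graph of bounded degree.

Section 2 collects background, and section 3 defines the problem and states the results. Section 4 studies the Jacobian. Section 5 bounds the size of the feasibility region, and section 6 analyzes outages. Section 7 lists open questions.

## 2. Graphs, matrices, and log-concave measures

Let $G=(V,E)$ be a connected graph with $n\ge2$ vertices and $m$ arbitrarily directed edges. Parallel edges are allowed. Let $A$ be its arc-node incidence matrix with the column of a reference vertex deleted, and let $a_f^T$ be the row of edge $f$. For a function $h$ on the vertices, $h_f$ denotes its difference across $f$.

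Given positive weights $B=\operatorname{diag}(b_f)$, the matrix-tree theorem says
$$\tau_B(G):=\det A^TBA=\sum_T b_T,\qquad b_T=\prod_{f\in T}b_f,$$
where $T$ ranges over spanning trees. We write $\tau(G)$ for the number of spanning trees. The effective resistance between vertices $u\ne v$, for conductances $W=\operatorname{diag}(w_f)$, is
$$a^T(A^TWA)^{-1}a=\max_{h\text{ nonconstant}}\frac{(h_u-h_v)^2}{\sum_f w_fh_f^2},\tag{2.1}$$
where $a$ is the incidence vector of the pair. We write $R$ for its value when $W=I$. Adding an edge between $u$ and $v$ multiplies $\tau$ by $1+R$.

The *random tree* of $G$ equals $T$ with probability $b_T/\tau_B(G)$. Conditioning on $e\in T$ cannot raise the probability of an increasing event that ignores $e$ [7], [13, Chapter 4]. By Strassen's coupling theorem, this has the following form.

**LEMMA 2.1** (Feder and Mihail). *If $G-e$ is connected, the random trees $T$ of $G$ and $T'$ of $G-e$ can be coupled so that either $T'=T$ or $T'=T-e+f$ for some edge $f$.*

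We use five standard facts.

- **(F1)** Marginals of an even log-concave density are even and log-concave, and hence largest at the origin [2]. In one dimension, such a law is a mixture of uniform laws on intervals $[-z,z]$.
- **(F2)** An even log-concave density on $\mathbb R$ with variance $s^2$ is at most $1/(\sqrt2\,s)$. Any density bounded by $M$ has variance at least $1/(12M^2)$ [8].
- **(F3)** If $\theta$ has density $e^{-U}$ on a convex body, and $\nabla^2U\succeq Q\succ0$ in its interior for a constant matrix $Q$, then $\operatorname{Var}(a^T\theta)\le a^TQ^{-1}a$ [2].
- **(F4)** Every $j$-dimensional linear subspace meets $[-\frac12,\frac12]^m$ in a set of $j$-dimensional volume at least 1 [17].
- **(F5)** If a random vector has independent coordinates with densities bounded by $M$, its orthogonal projection onto a $j$-dimensional subspace has density at most $(\sqrt2M)^j$ [11].

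## 3. Problem formulation

We first define the two regions, then the quantities by which we compare them.

### 3.1. Power system model

We use the model of [15]. Vertices are buses, edges are lossless lines with admittances $b_f$, and voltage magnitudes are fixed. Phase angles are real numbers, with angle zero at the reference bus. The limit $\pi/2$ applies to the lines in service, so the admissible angles form the polytope
$$\Theta(G)=\{\theta\in\mathbb R^{n-1}:|\theta_f|\le\pi/2\text{ for all }f\in E\}.$$
The injection at the reference bus is determined by the others and is omitted. The *feasibility region* and the *cut region* are
$$\mathcal P(G)=\{A^TB\sin(A\theta):\theta\in\Theta(G)\},\qquad \mathcal Z(G)=\{A^TBz:z\in[-1,1]^m\}.$$

An operating point needs no load shedding exactly when it lies in $\mathcal P(G)$. By the max-flow min-cut theorem, it lies in $\mathcal Z(G)$ exactly when no set of buses has a surplus above the capacity of its boundary. This is the case in which the criterion [15, (5.11)] predicts no shedding. Clearly $\mathcal P(G)\subseteq\mathcal Z(G)$.

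### 3.2. Measuring the accuracy of the cut model

The volume formula for zonotopes [16] gives $\operatorname{vol}\mathcal Z(G)=2^{n-1}\tau_B(G)$. Define the *accuracy*
$$\rho(G)=\operatorname{vol}\mathcal P(G)/\operatorname{vol}\mathcal Z(G).$$
Every valid strengthening of the cut conditions retains at least this fraction of $\mathcal Z(G)$.

Let $C$ be a set of $k$ lines such that $G-C$ is connected. (Otherwise both regions have volume zero after the outage.) Put
$$r(C)=\frac{\operatorname{vol}\mathcal P(G-C)}{\operatorname{vol}\mathcal P(G)},\qquad r_{\rm cut}(C)=\frac{\operatorname{vol}\mathcal Z(G-C)}{\operatorname{vol}\mathcal Z(G)}=\frac{\tau_B(G-C)}{\tau_B(G)}.$$
Small values indicate a severe outage. Note that
$$r(C)/r_{\rm cut}(C)=\rho(G-C)/\rho(G).\tag{3.1}$$

Finally, let $\Delta$ be the maximum degree, and let $d_x$ be the total admittance at bus $x$. Let $\kappa$ be the largest value of $d_x/b_f$ over all lines $f$ and their ends $x$. For identical lines, $\kappa=\Delta$. Neither parameter increases when lines are removed.

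### 3.3. Statement of the results

**THEOREM 3.1.** *Let $\lambda=(\pi+2)/8$.*

(a) *Every connected network with $n$ buses has $\rho(G)\ge\lambda^n$. The infimum of $\rho$ over these networks is at most $n\lambda^{n-1}$.*

(b) *Every connected network satisfies $1\le\rho(G)\sqrt{\tau(G)}\le(\pi/\sqrt2)^{m-n+1}$.*

The largest system in [15] has 13,374 buses and 16,520 lines. For any connected network of this size, part (b) and $\tau\le\binom m{n-1}$ give $\rho^{1/(n-1)}\ge0.74$.

**THEOREM 3.2.** *Let $|C|=k$ and let $G-C$ be connected. For $e\in C$, let $\ell_e$ be the number of lines on a shortest path in $G-C$ between the ends of $e$. For all admittances,*
$$\Big(\frac2\pi\Big)^k\le\frac{r(C)}{r_{\rm cut}(C)}\le\prod_{e\in C}\frac{\pi\ell_e}{2}.$$
*For every $k$, the lower bound is best possible, even for planar networks.*

**THEOREM 3.3.** *There is an absolute constant $c>0$ such that, whenever $|C|=k$ and $G-C$ is connected,*
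$$\Big(\frac c{\Delta^3}\Big)^k\le\frac{r(C)}{r_{\rm cut}(C)}\sqrt{\frac{\tau(G-C)}{\tau(G)}}\le\Big(\frac{\pi^2\kappa}4\Big)^k.$$
*In particular, for identical lines,*
$$(c/\Delta^3)^k\sqrt{r_{\rm cut}(C)}\le r(C)\le(\pi^2\Delta/4)^k\sqrt{r_{\rm cut}(C)}.$$

For example, remove a line $e$ from a ring of $n$ identical lines. The cuts predict the ratio $1/n$, while the true ratio is of order $n^{-1/2}$. If the lines at distance $j$ from $e$ have admittance $2^j$ instead, then $\kappa\le3$ and $1/3\le r_{\rm cut}\le1$, so $r$ is of order $\sqrt n$. That outage enlarges the feasibility region, which the cut model can never predict.

## 4. Structure of the Jacobian

As observed in [15], the Jacobian of the power flow map $F(\theta)=A^TB\sin(A\theta)$ is a weighted Laplacian,
$$J(\theta)=A^TB\operatorname{diag}(\cos\theta_f)A.$$
We use this first to expand its determinant over spanning trees, and then to show that the determinant is log-concave.

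### 4.1. Volume as a sum over spanning trees

For $S\subseteq E$, define
$$I_G(S)=\int_{\Theta(G)}\prod_{f\in S}\cos\theta_f\,d\theta.$$
Let $\nu_{G,S}$ be the probability measure on $\Theta(G)$ with density proportional to this integrand. It is even and log-concave. A change of reference bus is a unimodular substitution, so it affects neither $I_G(S)$ nor the joint law of the angular differences.

The sine is strictly increasing on $[-\pi/2,\pi/2]$. Hence $(F(\theta)-F(\theta'))^T(\theta-\theta')>0$ for distinct points of $\Theta(G)$, and $F$ is injective there. Changing variables and applying the matrix-tree theorem gives
$$\operatorname{vol}\mathcal P(G)=\int_{\Theta(G)}\det J\,d\theta=\sum_Tb_TI_G(T),\qquad \rho(G)=2^{1-n}\,\mathbb E\,I_G(T),\tag{4.1}$$
where the expectation is over the random tree.

Let $\mu_G$ have density proportional to $\det J$ on $\Theta(G)$. This is the law of the angles at a uniformly random point of $\mathcal P(G)$. It is a mixture of the measures $\nu_{G,T}$.

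**LEMMA 4.1.** *For $f\in E\setminus S$, we have $\frac2\pi I_G(S)\le I_G(S+f)\le I_G(S)$.*

*Proof.* The ratio $I_G(S+f)/I_G(S)$ is the mean of $\cos\theta_f$ under $\nu_{G,S}$. By (F1), it is an average of numbers $(\sin z)/z$ with $0<z\le\pi/2$. ∎

### 4.2. Log-concavity of the determinant

A mixture of log-concave measures need not be log-concave. The measure $\mu_G$ is, and it has curvature along every line.

**LEMMA 4.2.** *In the interior of $\Theta(G)$,*
$$\nabla^2(-\ln\det J)\succeq\frac1{2\kappa^2}A^TA.$$

*Proof.* Let $M(\theta)$ be the full $n\times n$ Laplacian with weights $b_f\cos\theta_f$, with entry $(x,y)$ divided by $\sqrt{d_xd_y}$. This matrix and its derivatives annihilate the vector $(\sqrt{d_x})_x$. We restrict them to its orthogonal complement, where the eigenvalues of $M$ lie in $(0,2]$. There $\det M$ is a constant multiple of $\det J$, since the two matrices represent one quadratic form on $\mathbb R^V$ modulo constants in two fixed bases.

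Let dots denote derivatives in a direction $\xi$. Since $-\ddot M\succeq0$, the second derivative of $-\ln\det M$ is
$$\operatorname{tr}(M^{-1}\dot MM^{-1}\dot M)-\operatorname{tr}(M^{-1}\ddot M)\ \ge\ \tfrac14\|\dot M\|_F^2+\tfrac12\operatorname{tr}(-\ddot M).$$
A line $f$ between $x$ and $y$ contributes $b_f\xi_f\sin\theta_f/\sqrt{d_xd_y}$ to two off-diagonal entries of $\dot M$, and parallel lines contribute with the same sign. It also contributes $b_f\xi_f^2\cos\theta_f\,(1/d_x+1/d_y)$ to $\operatorname{tr}(-\ddot M)$. The right-hand side is therefore at least
$$\sum_f\Big(\frac{\sin^2\theta_f}{2\kappa^2}+\frac{\cos\theta_f}{\kappa}\Big)\xi_f^2\ \ge\ \frac1{2\kappa^2}\sum_f\xi_f^2.\qquad∎$$

The lemma also has a computational use. The function $\det J$ is largest at the origin, and it is at least half of its maximum on the ball of radius $1/(2\sqrt n)$. Its domain lies in the ball of radius $\pi n^{3/2}/2$. Thus $\operatorname{vol}\mathcal P(G)$ is an integral to which the polynomial-time randomized approximation algorithms for log-concave functions [12] apply, although $\mathcal P(G)$ is defined by nonconvex constraints.

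## 5. The size of the feasibility region

This section proves Theorem 3.1. By (4.1), it suffices to estimate $I_G(T)$ for one spanning tree at a time.

### 5.1. A lower bound for all networks

Let $\Omega=[-\pi/4,\pi/4]$ and $\Lambda=\int_\Omega\cos^2s\,ds=2\lambda$. The operator $(Kg)(s)=\int_\Omega\cos(s-t)g(t)\,dt$ has a nonnegative kernel on $\Omega$, and the addition formula gives
$$K\cos=\Lambda\cos.\tag{5.1}$$
Fix a spanning tree $T$ and put
$$Z_T=\int_{\Omega^n}\prod_{xy\in T}\cos(s_x-s_y)\,ds.$$
For $s\in\Omega^n$, the differences from the reference coordinate form a point of $\Theta(G)$. Given these differences, the reference coordinate ranges over an interval of length at most $\pi/2$. Thus $I_G(T)\ge\frac2\pi Z_T$.

We bound $Z_T$ by the Markov chain argument that Csikvári and Lin [6] used to count homomorphisms of trees. Root $T$ at a bus $o$, and draw $s_o\in\Omega$ with density $\Lambda^{-1}\cos^2s_o$. For each child $y$ of a bus $x$, draw $s_y\in\Omega$ with density
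$$\frac{\cos(s_x-s_y)\cos s_y}{\Lambda\cos s_x}.$$
By (5.1), this is a probability density, and every coordinate has the same law as $s_o$. Dividing the integrand of $Z_T$ by the joint density gives
$$Z_T=\Lambda^n\,\mathbb E\Big[\frac1{\cos^2s_o}\prod_{y\text{ child of }x}\frac{\cos s_x}{\cos s_y}\Big].$$
The first factor in the brackets is at least 1, and the logarithm of the product has mean zero. Jensen's inequality gives $Z_T\ge\Lambda^n$. Hence $\rho(G)\ge2^{1-n}\frac2\pi\Lambda^n\ge\lambda^n$.

### 5.2. A matching example

Take the complete graph. Give admittance 1 to the lines of a Hamiltonian path $T$ and admittance $\varepsilon$ to the others. As $\varepsilon\to0$, the accuracy tends to $2^{1-n}I_G(T)$.

Here $\Theta(G)$ consists of the angle vectors whose range is at most $\pi/2$. Split it according to the position $i$ on the path of the smallest angle, and translate that angle to $-\pi/4$. The others then range over $\Omega$, so
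$$I_G(T)=\sum_{i=1}^n(K^{i-1}1)(-\pi/4)\,(K^{n-i}1)(-\pi/4).$$
Since $1\le\sqrt2\cos$ on $\Omega$, (5.1) gives $(K^j1)(-\pi/4)\le\Lambda^j$. Thus $I_G(T)\le n\Lambda^{n-1}$, which completes part (a).

### 5.3. Dependence on the cycles

The map $\theta\mapsto A\theta$ multiplies $(n-1)$-dimensional volume by $\sqrt{\det A^TA}=\sqrt\tau$. It sends $\Theta(G)$ onto a central section of $[-\pi/2,\pi/2]^m$. By Lemma 4.1 and (F4),
$$I_G(T)\ge(2/\pi)^{n-1}I_G(\emptyset)\ge2^{n-1}/\sqrt\tau.$$

For the other direction, let $j=m-n+1$. If $j=0$, then $\rho=\tau=1$. Otherwise, take $m$ independent variables with density $\frac12\cos$ on $[-\pi/2,\pi/2]$, and project their vector onto $\ker A^T$. The projection has density $2^{-m}\sqrt\tau\,I_G(E)$ at the origin, where it is continuous by log-concavity. By (F5), this value is at most $2^{-j/2}$. Lemma 4.1 now gives
$$I_G(T)\le(\pi/2)^jI_G(E)\le2^{n-1}(\pi/\sqrt2)^j/\sqrt\tau.$$
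Substituting the two bounds into (4.1) proves part (b). ∎

## 6. The effect of line outages

We first reduce the removal of a line to the distribution of one angular difference. This gives Theorem 3.2. A two-sided estimate of that distribution then gives Theorem 3.3.

### 6.1. Removing one line

**LEMMA 6.1.** *Let $e$ join $u$ and $v$, and suppose $G'=G-e$ is connected. Put $q=\mu_{G'}(|\theta_u-\theta_v|\le\pi/2)$. Then*
$$\frac2{\pi q}\le\frac{\rho(G')}{\rho(G)}\le\frac\pi{2q}.$$

*Proof.* Couple $T$ and $T'$ as in Lemma 2.1. The polytope $\Theta(G)$ is the part of $\Theta(G')$ where $|\theta_u-\theta_v|\le\pi/2$. Expanding the density of $\mu_{G'}$ over trees therefore gives
$$\mathbb E\,I_G(T')=q\,\mathbb E\,I_{G'}(T')=2^{n-1}q\,\rho(G').$$
If $T'=T-e+f$, Lemma 4.1 places both $I_G(T)$ and $I_G(T')$ between $\frac2\pi I_G(T-e)$ and $I_G(T-e)$. Their ratio thus always lies in $[2/\pi,\pi/2]$. Take expectations and use $\mathbb E\,I_G(T)=2^{n-1}\rho(G)$. ∎

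If a path of $\ell$ lines joins $u$ and $v$ in $G'$, then $|\theta_u-\theta_v|\le\ell\pi/2$ on $\Theta(G')$. Lemma 4.2 and (F1) give $1/\ell\le q\le1$. Removing the lines of $C$ one at a time and using (3.1) proves both inequalities of Theorem 3.2.

### 6.2. Sharpness of the constant $2/\pi$

Join two buses $u$ and $v$ by the following internally disjoint paths:

- a single line $e$;
- a path of $L+1$ lines, whose last line, at $v$, is called $f$;
- $N$ paths of two lines, whose lines at $v$ are called *weak*.

Let $S$ be the set of lines not incident to $v$. Give admittance 1 to $S+e$, admittance $\varepsilon$ to $f$, and admittance $\varepsilon^2$ to the weak lines. As $\varepsilon\to0$, the random trees of $G$ and $G-e$ concentrate on $S+e$ and $S+f$, respectively. Direct all paths from $u$ to $v$, and write $\alpha=\theta_e$ and $\beta=\theta_f$. By (4.1),
$$\frac{\rho(G-e)}{\rho(G)}\longrightarrow\frac{I_{G-e}(S+f)}{I_G(S+e)}=\frac{\mathbb E\cos\beta}{\mathbb E[\cos\alpha;\ |\alpha|\le\pi/2]},\tag{6.1}$$
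where the expectations are under $\nu_{G-e,S}$.

Integrating out the middle angle of a two-line path gives the factor
$$\int_{|\alpha|-\pi/2}^{\pi/2}\cos s\,ds=1+\cos\alpha,\qquad|\alpha|\le\pi.$$
Let $\phi_L$ be the density of a sum of $L$ independent variables with density $\frac12\cos$ on $[-\pi/2,\pi/2]$. The density of $(\alpha,\beta)$ is then proportional to
$$(1+\cos\alpha)^N\phi_L(\alpha-\beta),\qquad|\alpha|\le\pi,\quad|\beta|\le\pi/2.$$
By the local central limit theorem, $\phi_L/\phi_L(0)\to1$ uniformly on bounded sets. As $L\to\infty$, therefore, $\beta$ becomes uniform and independent of $\alpha$. As $N\to\infty$ afterward, $\alpha$ concentrates at zero. The ratio (6.1) tends to $2/\pi$.

For $k$ outages, join $k$ copies of this network at a common reference bus and remove $e$ from each. The network is planar. Both regions are Cartesian products over the copies, so the ratios multiply. This completes the proof of Theorem 3.2. ∎

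### 6.3. Fluctuations of the phase angles

Fix a connected graph $G$, a set $S\subseteq E$, and buses $u\ne v$. Put $Y=\theta_u-\theta_v=a^T\theta$. All probabilities in this subsection refer to $\nu_{G,S}$. We show that the angle limits cannot make $\operatorname{Var}Y$ much smaller than the unweighted resistance $R$ between $u$ and $v$.

The first step is a Cramér–Rao inequality for a vector field that is tangent to the boundary of $\Theta(G)$. Its trace estimate is the one behind strong self-concordance of the logarithmic barrier [10].

**LEMMA 6.2.** *Let $R_\theta$ be the effective resistance between $u$ and $v$ for the conductances $\sec^2\theta_f$. Then $\operatorname{Var}Y\ge\frac15\mathbb ER_\theta$.*

*Proof.* Let $\psi=e^{-U}$ be the density of $\nu_{G,S}$. In the interior of $\Theta(G)$, define
$$W=\operatorname{diag}(\sec^2\theta_f),\quad H=A^TWA,\quad X=H^{-1}a,\quad D=\operatorname{diag}\big(2(a_f^TX)\tan\theta_f\big).$$
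Then
$$\nabla^2U\preceq H,\qquad a^TX=\|W^{1/2}AX\|^2=R_\theta\le R,\qquad\operatorname{tr}D^2\le4R_\theta.$$
Differentiating $HX=a$ shows that the derivative of $X$ is the matrix $X'=-H^{-1}A^TWDA$. In terms of the orthogonal projection $\Pi=W^{1/2}AH^{-1}A^TW^{1/2}$, we have
$$\operatorname{tr}X'=-\operatorname{tr}\Pi D,\qquad\operatorname{tr}(X'X')=\|\Pi D\Pi\|_F^2\le4R_\theta,$$
$$W^{1/2}AX'X=-\Pi DW^{1/2}AX.$$

Put $\sigma=\operatorname{tr}X'-\nabla U\cdot X$. This function is bounded, since $\nabla U\cdot X=\frac12\sum_{f\in S}D_{ff}$. The product rule gives
$$\operatorname{div}(\psi YX)=\psi\,(R_\theta+Y\sigma),$$
$$\operatorname{div}\big(\psi(\sigma X-X'X)\big)=\psi\,\big(\sigma^2-X^T(\nabla^2U)X-\operatorname{tr}(X'X')\big).$$
Both right-hand sides are bounded. The formulas above also show that $a_f^TX$ and $a_f^TX'X$ are bounded in absolute value by a constant times $\cos\theta_f$. The facets of $t\,\Theta(G)$ have normals $\pm a_f$, and on them $\cos\theta_f=\cos(t\pi/2)$. Hence the flux of each field through the boundary of $t\,\Theta(G)$ tends to zero as $t\uparrow1$.

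The divergence theorem yields $\mathbb ER_\theta=-\mathbb E[Y\sigma]$ and $\mathbb E\sigma^2\le5\,\mathbb ER_\theta$. Since $\mathbb EY=0$, the Cauchy–Schwarz inequality completes the proof. ∎

A nearly saturated line acts as a short circuit in $R_\theta$. The next lemma implies that long paths of such lines are rare.

**LEMMA 6.3.** *If the lines $e_1,\dots,e_j$ form a simple path, the joint density of $\theta_{e_1},\dots,\theta_{e_j}$ is at most $(5\Delta^2)^j$.*

*Proof.* Call this density $g_j$, and put $g_0=1$. By (F1) and induction, it suffices to prove $g_j(0)\le5\Delta^2g_{j-1}(0)$.

Take the first bus of the path as the reference, and let $x$ be the last bus. Restrict the density of $\nu_{G,S}$ to the subspace $\theta_{e_1}=\dots=\theta_{e_{j-1}}=0$ and normalize it. The resulting measure $\nu'$ is even and log-concave. The ratio $g_j(0)/g_{j-1}(0)$ is the density of $\theta_x$ at zero under $\nu'$.

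By (F1), each line $f$ at $x$ satisfies
$$\nu'\Big(|\theta_f|>\frac\pi2-\frac\pi{4\Delta}\Big)\le\frac1{2\Delta}.$$
So with probability at least $1/2$, the other angles leave $\theta_x$ an admissible interval of length at least $\pi/(2\Delta)$.

On that interval, the conditional density of $\theta_x$ is proportional to a product of at most $\Delta$ nonnegative concave functions. Its $\Delta$th root is therefore concave, and lies above the tent function with the same peak. Integrating the $\Delta$th power of the tent shows that the density is at most $\Delta+1$ divided by the length of the interval, which is at most $4\Delta^2/\pi$.

The second part of (F2), averaged over the other angles, gives
$$\operatorname{Var}_{\nu'}\theta_x\ge\frac1{24}\Big(\frac\pi{4\Delta^2}\Big)^2.$$
The first part of (F2) now bounds the density of $\theta_x$ by $4\sqrt{12}\,\Delta^2/\pi<5\Delta^2$. ∎

**LEMMA 6.4.** *With $\eta=1/(500\Delta^3)$, we have $\operatorname{Var}Y\ge\eta^2R/360$.*

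*Proof.* Call a line *tight* if $|\theta_f|>\pi/2-\eta$. By Lemma 6.3, all lines of a given simple path of length $j$ are tight with probability at most $(10\Delta^2\eta)^j=(50\Delta)^{-j}$.

By (2.1), there is a function $h$ with $h_u-h_v=1$ and $\sum_fh_f^2=1/R$. Testing (2.1) with the indicator of $u$ shows that $\Delta R\ge1$. On each component of the graph of tight lines, let $\tilde h$ equal the value of $h$ at the lowest-numbered bus of the component. Then
$$(\tilde h_x-h_x)^2\le\sum_\gamma|\gamma|\sum_{f\in\gamma}h_f^2,$$
where $\gamma$ ranges over simple paths of tight lines that start at $x$. A line lies on at most $2j\Delta^{j-1}$ directed simple paths of length $j$. Summing over $x$ gives
$$\mathbb E\|\tilde h-h\|^2\le\frac1R\sum_{j\ge1}2j^2\Delta^{j-1}(50\Delta)^{-j}\le\frac1{16\Delta R}.$$

With probability at least $1/2$, therefore, $\|\tilde h-h\|^2\le1/(8\Delta R)\le1/8$. On this event $\tilde h_u-\tilde h_v\ge1/2$. Moreover,
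$$\sum_f(\tilde h_f-h_f)^2\le2\Delta\|\tilde h-h\|^2\le\frac1{4R},\qquad\text{so}\qquad\sum_f\tilde h_f^2\le\frac9{4R}.$$
The difference $\tilde h_f$ vanishes on tight lines, and $\sec^2\theta_f\le4/\eta^2$ on the others. Testing (2.1) with $\tilde h$ gives $R_\theta\ge\eta^2R/36$ on this event. Thus $\mathbb ER_\theta\ge\eta^2R/72$, and Lemma 6.2 applies. ∎

### 6.4. Proof of Theorem 3.3

Consider the removal of one line, with the notation of Lemma 6.1. Let $R$ be the unweighted resistance between $u$ and $v$ in $G'$, so that $1+R=\tau(G)/\tau(G')$. We claim that
$$\frac2{\pi\kappa}\le q\sqrt{1+R}\le c_1\Delta^3\tag{6.2}$$
for an absolute constant $c_1$.

For the lower bound, Lemma 4.2 and (F3) show that $Y=\theta_u-\theta_v$ has variance at most $2\kappa^2R$ under $\mu_{G'}$. By (F1), $Y$ is uniform on $[-z,z]$ for a random $z$, and $\mathbb Ez^2=3\operatorname{Var}Y\le6\kappa^2R$. Jensen's inequality gives
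$$q=\mathbb E\min\Big(1,\frac\pi{2z}\Big)\ge\mathbb E\Big(1+\frac{4z^2}{\pi^2}\Big)^{-1/2}\ge\Big(1+\frac{24\kappa^2R}{\pi^2}\Big)^{-1/2}.$$
Since $24/\pi^2<\pi^2/4$ and $\kappa\ge1$, the lower bound follows.

For the upper bound, Lemma 6.4 and (F2) bound the density of $Y$ by $\sqrt{180}/(\eta\sqrt R)$ under each $\nu_{G',T}$. The same bound holds under their mixture $\mu_{G'}$. Hence $q^2R\le180\pi^2/\eta^2$. Adding $q^2\le1$ proves (6.2).

Lemma 6.1 and (6.2) together give
$$\frac2{\pi c_1\Delta^3}\le\frac{\rho(G')}{\rho(G)}\sqrt{\frac{\tau(G')}{\tau(G)}}\le\frac{\pi^2\kappa}4.$$
Remove the lines of $C$ one at a time. Every intermediate network is connected, and $\Delta$ and $\kappa$ do not increase. The product of the $k$ inequalities telescopes, and (3.1) gives the theorem with $c=2/(\pi c_1)$. ∎

## 7. Conclusions and future work

We compared the lossless, fixed-voltage feasibility region with the cut region behind network inhibition. Additional valid constraints can shrink the volume of the cut region by at most a factor $8/(\pi+2)$ per bus, and some networks leave asymptotically that much room. For outages that keep the network connected, the cut model understates the shrinkage by at most a factor $\pi/2$ per line, which is sharp. When $\kappa$ is bounded, a ratio of spanning tree counts corrects the model to within a constant factor per line.

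Several questions remain. The constant $c$ produced by our proof is very small, and we do not know the correct dependence on $\Delta$, or whether the upper bound in Theorem 3.3 needs to depend on $\kappa$. Because the regions before and after an outage need not be nested, $r(C)$ is only an upper bound on the probability that a uniformly random feasible operating point survives without shedding. Estimating that probability would connect these results more closely to blackout severity. Finally, our proofs use the Laplacian form of the Jacobian throughout, and they do not cover losses or variable voltage magnitudes.
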